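\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}
\newcommand{\bG}{\mathbf G}

\title{The Learning Dynamics of Extensive Restricted Boltzmann Machines at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze maximum-likelihood learning in restricted Boltzmann machines with binary units, when the number of hidden units is proportional to the number of visible units. The initial couplings come from an arbitrary bi-rotation invariant ensemble of bounded norm. The data are centered, their covariance has generic eigenvectors, and the sample size is large compared with the dimension. We prove that on every finite time interval the trained couplings stay close to an exactly bi-rotation invariant matrix which obeys a closed equation. In this equation the intractable model expectation is replaced by the gradient of the quenched free energy, a deterministic function of the singular values. The same equation gives the likelihood and the spin cross-correlations of the trained machine. The result holds at every temperature and does not assume replica symmetry. It reduces to the TAP learning rule for weak couplings, and we show by an example that it departs from this rule for strong couplings.
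\end{abstract}

\section{Introduction}
Mean-field theories of neural networks usually treat the couplings as random and frozen. In a generative model under training, the couplings are the dynamical variables, and every learning step involves a Gibbs average in a spin system that the previous steps have produced. The restricted Boltzmann machine (RBM) \cite{Smolensky,Hinton} is the basic example. One way to train it is to approximate the Gibbs average by the Thouless--Anderson--Palmer (TAP) equations \cite{Gabrie,Tramel}. To account for the dependencies that learning creates, \c{C}akmak and Opper \cite{CO} derived these equations for couplings from a fixed bi-rotation invariant ensemble. They left two questions open. Is such an ensemble an adequate description of trained couplings? And can one give a theory in which the couplings evolve by gradient descent?

Earlier work on the second question simplifies either the machine or the dynamics. Decelle, Fissore and Furtlehner \cite{Decelle} derive effective equations from an ansatz in which the couplings are a finite-rank matrix plus independent noise. Gaussian and spherical machines can be solved by spectral methods \cite{DF,Tulinski}. Xu, Krzakala and Zdeborov\'a \cite{Xu} obtain a rigorous dynamical mean-field theory for a bounded number of hidden units, where the partition function reduces to a finite-dimensional sum. For binary machines of extensive width, the partition function is that of a spin glass. Rigorous results on rotation invariant spin glasses include the free energy at high temperature and the dynamics of the spins \cite{FanWu,Fan26}, and, for symmetric coupling matrices, the free energy at all temperatures \cite{OpenAI}. All of these concern frozen couplings.

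In this paper we answer both questions for centered data whose covariance has generic eigenvectors. We prove that exact gradient training preserves bi-rotation invariance asymptotically, and we derive the closed equation that the couplings follow. Both layers are binary and extensive, the data covariance can have any bounded spectrum allowed by our assumptions, and the couplings need not be small. The main step is to show that the finer structure which learning writes into the couplings cannot lower the free energy by an extensive amount. We prove this without a formula for the free energy.

Section~2 defines the learning problem and Section~3 the ensembles. Section~4 states the effective dynamics, which Section~5 compares with the TAP equations. Section~6 presents the stability results behind it, and Section~7 gives a summary and outlook. All proofs are in the Appendix.

\section{Learning of restricted Boltzmann machines}
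The visible spins $s_1\in\{\pm1\}^{N_1}$ and the hidden spins $s_2\in\{\pm1\}^{N_2}$ have the Gibbs distribution
\begin{equation}
p(s_1,s_2|W)\doteq \exp\big(s_1^\top Ws_2-F(W)\big),\qquad F(W)\doteq\ln\sum_{s_1,s_2}e^{s_1^\top Ws_2}.
\end{equation}
Gibbs averages are written $\langle\cdot\rangle_W$. The inverse temperature is absorbed into $W$. Given patterns $x^1,\dots,x^D\in\{\pm1\}^{N_1}$, the log-likelihood per pattern is
\begin{equation}
\mathcal L\doteq\Phi-F,\qquad \Phi(W)\doteq\frac1D\sum_{\mu\le D}\sum_{j\le N_2}\ln 2\cosh\big((W^\top x^\mu)_j\big).
\end{equation}
We study the gradient flow of $\mathcal L$, with the exact model expectation:
\begin{equation}\label{flow}
\dot W=\frac1D\sum_{\mu\le D}x^\mu\tanh(W^\top x^\mu)^\top-\langle s_1s_2^\top\rangle_W,\qquad W(0)=W_0 .
\end{equation}
The external fields are kept at zero. Gradient ascent does this by itself if each pattern is included with both signs, which leaves $\Phi$ unchanged.

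We set $N\doteq N_1+N_2$ and $n\doteq\min(N_1,N_2)$, and let $N\to\infty$ with $\alpha\doteq N_2/N_1$ tending to a limit in $(0,\infty)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\nF{\cdot}$ for the Frobenius norm, and $A\cdot B\doteq\tr(A^\top B)$. Lipschitz constants of matrix maps refer to the Frobenius norm. The constants $c,C>0$ do not depend on $N$. The function $F$ is convex, and
\begin{equation}\label{oplip}
|F(W)-F(W')|\le N\|W-W'\| .
\end{equation}

\section{Bi-rotation invariant ensembles of couplings and data}
\subsection{The quenched free energy}
A random matrix $W$ is \emph{bi-rotation invariant} if $OWV^\top$ has the law of $W$ for all orthogonal $O$ and $V$. With $O$ and $V$ independent Haar orthogonal matrices, we define
\begin{equation}
\bar F(W)\doteq\E_{O,V}F(OWV^\top).
\end{equation}
This is a deterministic convex function of the singular values, even in each of them. Hence, for a singular value decomposition $W=\sum_{a\le n}\sigma_au_av_a^\top$,
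\begin{equation}\label{specgrad}
\nabla\bar F(W)=\sum_{a\le n}\xi_a\,u_av_a^\top\qquad\text{with}\quad \xi_a\doteq\frac{\partial\bar F}{\partial\sigma_a}\ge0 .
\end{equation}

\subsection{The data ensemble}
The patterns are drawn independently from a random distribution $\mathsf p$ on $\{\pm1\}^{N_1}$. Along with $\mathsf p$ comes a random positive semidefinite matrix $\Gamma$ whose law is invariant under $\Gamma\to O\Gamma O^\top$. The initial matrix $W_0$ is bi-rotation invariant and independent of $\mathsf p$, $\Gamma$ and the patterns. We assume that for some constant $K$, with probability tending to one, $\|W_0\|\le K$, $\|\Gamma\|\le K$, and for $x\sim\mathsf p$:
\begin{itemize}
\item[(D1)] $\E_xe^{v\cdot x}\le e^{K|v|^2}$ for all $v\in\R^{N_1}$;
\item[(D2)] $\sup_{\|A\|\le1}\Var_x(x^\top Ax)=o(N^2)$;
\item[(D3)] $\nF{\E_x[xx^\top]-\Gamma}^2=o(N)$.
\end{itemize}
The constant $K$ is arbitrary. Two examples are:
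\begin{itemize}
\item[(i)] (Uniform patterns) $\mathsf p$ is uniform and $\Gamma=I$.
\item[(ii)] (Binarized Gaussian patterns) $x={\rm sign}(g)$ with $g\sim\mathcal N(0,\Gamma_0)$. Here $\Gamma_0$ has Haar eigenvectors, trace $N_1$, and any spectrum in a fixed compact subset of $(0,\infty)$. Then $\Gamma=\frac2\pi\Gamma_0+(1-\frac2\pi)I$.
\end{itemize}
To check (ii), split a small white noise off $g$. Given the remainder, the $x_i$ are independent, and their means are Lipschitz functions of it. The Hoeffding and Efron--Stein inequalities and Gaussian concentration give (D1) and (D2). Condition (D3) follows from the arcsine law and $\max_{ij}|(\Gamma_0-I)_{ij}|=O(\sqrt{\ln N/N})$.

\section{The effective learning dynamics}
With $u$ a standard Gaussian variable, we introduce
\begin{equation*}
v(W)\doteq\frac{\tr(W^\top\Gamma W)}{N_2},\qquad \chi(v)\doteq\E\tanh'(\sqrt v\,u),\qquad \bar\Phi(W)\doteq N_2\,\E\ln2\cosh\big(\sqrt{v(W)}\,u\big).
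\end{equation*}
The effective dynamics is the gradient flow of $\bar{\mathcal L}\doteq\bar\Phi-\bar F$:
\begin{equation}\label{eff}
\dot{\bar W}=\chi(v(\bar W))\,\Gamma\bar W-\nabla\bar F(\bar W),\qquad \bar W(0)=W_0 .
\end{equation}

\begin{theorem}\label{main}
Under the assumptions of Section~3.2, let $D/N\to\infty$ and fix $0<t_0<T$. Then, in probability,
\begin{align}
&\frac1N\sup_{0\le t\le T}\nF{W(t)-\bar W(t)}^2\to0,\label{ma}\\
&\frac1N\int_{t_0}^T\nF{\langle s_1s_2^\top\rangle_{W(t)}-\nabla\bar F(\bar W(t))}^2\,{\rm d}t\to0,\label{mb}\\
&\frac1N\big|\mathcal L(W(t))-\bar{\mathcal L}(\bar W(t))\big|\to0\qquad\text{for each }t\in(0,T].\label{mc}
\end{align}
Moreover, with probability tending to one,
\begin{equation}\label{md}
\nF{\langle s_1s_2^\top\rangle_{W(t)}}^2\le CN/t\qquad\text{for all }t\in(0,T].
\end{equation}
Statement \eqref{ma} also holds for gradient ascent with any step size $o(1/N)$.
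\end{theorem}

\subsection{Propagation of bi-rotation invariance}
Equation \eqref{eff} is equivariant under $(\Gamma,\bar W)\to(O\Gamma O^\top,O\bar WV^\top)$. So $\bar W(t)$ is exactly bi-rotation invariant at all times, and \eqref{ma} justifies the ensembles of \cite{CO} as a description of trained couplings. It also shows that the empirical singular value distributions of $W(t)$ and $\bar W(t)$ agree asymptotically.

The dynamics closes on the Gramian $Q\doteq\bar W\bar W^\top=\sum_a\sigma_a^2u_au_a^\top$:
\begin{equation}
\dot Q=\chi\Big(\frac{\tr(\Gamma Q)}{N_2}\Big)(\Gamma Q+Q\Gamma)-2\sum_{a\le n}\sigma_a\xi_a\,u_au_a^\top .
\end{equation}
The data enter only through $\Gamma$, and the Ising model only through the numbers $\xi_a$, which depend on the spectrum of $Q$ alone.

\subsection{The spin cross-correlations}
The left side of \eqref{md} equals $\langle(s_1\cdot s_1')(s_2\cdot s_2')\rangle$ for two replicas $s,s'$. It is of order $N^2$ when the overlaps of the two layers have a macroscopic product, as expected in a spin glass phase. By \eqref{md}, learning removes such order at once. At every positive time the cross-correlations have mean square $O(1/N)$, which is the weak-dependency scaling used in \cite{CO}. Statement \eqref{mb} identifies them to leading order as a function of the singular value decomposition of $\bar W(t)$, at any temperature.

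\section{Comparison with the TAP equations}
At zero field, the TAP cross-correlations of \cite{CO} read
\begin{equation}\label{tap}
\Xi(W)\doteq W(\psi_1\psi_2I-W^\top W)^{-1},\qquad \psi_1\doteq1+e,\quad\psi_2\doteq1+e/\alpha,
\end{equation}
where $e\ge0$ is the unique solution with $\psi_1\psi_2>\|W\|^2$ of
\begin{equation}\label{efix}
e=\frac1{N_1}\sum_{a\le n}\frac{\sigma_a^2}{\psi_1\psi_2-\sigma_a^2}.
\end{equation}
We call $\dot W=\chi(v(W))\Gamma W-\Xi(W)$, started at $W_0$, the TAP flow.

\subsection{Weak couplings}
The following is a rectangular counterpart of known high-temperature results \cite{FanWu,Fan26}. A short proof is given in Appendix~\ref{aptap}.
\begin{proposition}\label{ptap}
If $\|W\|\le w<1/2$, then $\nF{\nabla\bar F(W)-\Xi(W)}\le C$, where $C$ depends only on $w$ and the limiting aspect ratio.
\end{proposition}
Suppose the TAP flow satisfies $\|W\|\le w<1/2$ up to time $T$. Convexity of $\bar F$ and Gronwall's inequality then keep it within Frobenius distance $O(1)$ of $\bar W$. By \eqref{ma}, this explicit flow describes exact training. We do not claim that $1/2$ is optimal.

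\subsection{Strong couplings}
Take $N_1=N_2$, uniform patterns, and $W_0=b_0O$ with $O$ Haar orthogonal. This is a bipartite version of the random orthogonal model \cite{MPR}. Both flows have the form $b(t)O$ with
\begin{equation}
\dot b=\chi(b^2)\,b-\xi(b).
\end{equation}
For the TAP flow, $\xi(b)=2b/(1+\sqrt{1+4b^2})$. For \eqref{eff}, $\xi(b)=\E\langle s_1^\top Os_2\rangle_{bO}/N_1$. For fixed spins, $s_1^\top Os_2\ge\rho N_1$ has probability at most $(1-\rho^2)^{(N_1-1)/2}$. A union bound over the $4^{N_1}$ configurations therefore shows that the second expression is at most $\sqrt{15}/4+o(1)$, uniformly in $b$. The first exceeds $\sqrt{15}/4$ when $b>4\sqrt{15}$.

For $b_0>4\sqrt{15}$, exact training and the TAP flow thus separate by a Frobenius distance of order $\sqrt N$ within a time of order one. This happens although the trained machine satisfies \eqref{md}. Weak cross-correlations do not suffice for \eqref{tap} to hold.

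\section{Stability of the invariant ensembles}
One would like to prove Theorem~\ref{main} by showing $\nabla F\approx\nabla\bar F$ on invariant matrices. This cannot be expected at low temperature, where $\nabla F$ is governed by a few dominant states. We prove it instead for the Moreau envelopes
\begin{equation}\label{moreau}
f_\lambda(W)\doteq\min_Y\Big\{f(Y)+\frac1{2\lambda}\nF{Y-W}^2\Big\},\qquad \lambda>0,
\end{equation}
of $f=F$ and $f=\bar F$. The gradient flows of $f$ and $f_\lambda$ are close when $\lambda$ is small, independently of the dimension \cite{Brezis}.

\begin{theorem}\label{prox}
Fix $\lambda,K>0$. Uniformly over bi-rotation invariant $W$ with $\|W\|\le K$,
\begin{equation*}
\E\nF{\nabla F_\lambda(W)-\nabla\bar F_\lambda(W)}^2=o(N).
\end{equation*}
\end{theorem}

The minimization in \eqref{moreau} can use the individual entries of $W$ and all its low-energy states. That it gains nothing from them follows from the next inequality. From now on $G$ is an $N_1\times N_2$ matrix with independent $\mathcal N(0,1/N)$ entries.

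\begin{theorem}\label{sym}
Let $Y=Y_N$ be maps from $\R^{N_1\times N_2}$ to itself that are $L$-Lipschitz, with $L$ fixed. Suppose $Y(S_1AS_2^\top)=S_1Y(A)S_2^\top$ for all $A$ and all signed permutation matrices $S_1,S_2$. Define the rotation average $Y^\circ(A)\doteq\E_{O,V}[O^\top Y(OAV^\top)V]$. Then
\begin{equation*}
\E F(Y(G))\ge\E F(Y^\circ(G))-o(N).
\end{equation*}
\end{theorem}

The proof constructs a nearly optimal trial distribution for $Y^\circ(G)$ whose correlations are asymptotically orthogonal to $Y-Y^\circ$. Its chaos estimate adapts the argument of Chatterjee \cite{Chatterjee} for the Sherrington--Kirkpatrick model, whose interpolation goes back to Lata\l a \cite[Section~1.4]{Talagrand}. That argument needs a Hamiltonian linear in $G$, and we introduce auxiliary spins to apply it to nonlinear functions of $G$. The idea that very many nearly orthogonal states make the energy robust was used by Huang and Sellke \cite{HS} for spherical models. Our counting of index patterns is of the kind used in universality proofs for message passing \cite{WZF,Gorini}.

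\section{Summary and Outlook}
We have shown that likelihood training of an extensive binary RBM follows the gradient flow of an effective likelihood, built from the data covariance and the quenched free energy. The couplings, the cross-correlations and the likelihood are all described by this flow. The dynamical problem is thereby reduced to an equilibrium problem for bi-rotation invariant ensembles, at every temperature.

We have evaluated $\nabla\bar F$ only for weak couplings. An explicit formula at low temperature would be a bipartite analogue of \cite{OpenAI}. Our proof gives no rate of convergence and does not cover times that grow with $N$. It also leaves open sample sizes proportional to $N$, data with nonzero mean, and covariances with structured eigenvectors, which occur in real data.

\appendix
\section{Derivation of Theorem~\ref{main}}
We replace $W_0$ or $\Gamma$ by zero if its norm exceeds $K$, which preserves the invariances. We work on the event that (D1)--(D3) hold and $\|D^{-1}\sum_\mu x^\mu x^{\mu\top}\|\le C$. By (D1) and a net argument, this event has probability tending to one. On it, $\nabla\Phi$ is $C$-Lipschitz. The gradient $\nabla\bar\Phi(W)=\chi(v(W))\Gamma W$ is $K$-Lipschitz, since the even function $r\mapsto\E\ln2\cosh(ru)$ has second derivative in $[0,1]$. The gradients of $\Phi,\bar\Phi,F,\bar F$ all vanish at $W=0$.

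\subsection{The clamped expectation}
\begin{lemma}\label{data}
Fix $(\mathsf p,\Gamma)$ as above. Let $W$ be independent of the patterns, with $\|W\|\le C$ and with a law invariant under right multiplication by orthogonal matrices. Then, uniformly in this law, $\E\nF{\nabla\Phi(W)-\nabla\bar\Phi(W)}^2=o(N)$.
\end{lemma}
\begin{proof}
Replacing the sample average by $\E_x$ causes a mean square error of at most $N_1N_2/D=o(N)$. We may take $W=AV^\top$ with $A$ fixed and $V$ Haar. Put $v\doteq v(A)$. Each column of the remaining error has the law of
\[
\E_x[x\tanh(x^\top Ag)]-\chi(v)\Gamma Ag
\]
with $g$ uniform on the unit sphere. We must show that its mean square is $o(1)$. It is Lipschitz in $g$, so we may take $g\sim\mathcal N(0,I/N_2)$ instead.

Let $v_x\doteq|A^\top x|^2/N_2$ and $\rho_x\doteq\tanh(x^\top Ag)-\chi(v_x)x^\top Ag$. For two patterns, the fields $x^\top Ag$ and $x'^\top Ag$ have covariance $\kappa\doteq x^\top AA^\top x'/N_2$. At fixed variances, the $k$th derivative in $\kappa$ of the expected product of their hyperbolic tangents is the expected product of the $k$th derivatives. Since $\tanh$ is odd and $|\tanh'''|\le2$, Taylor's formula gives $|\E_g\rho_x\rho_{x'}|\le|\kappa|^3$. By (D1),
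\[
\E_g|\E_x[x\rho_x]|^2\le\E_{x,x'}|x\cdot x'|\,|\kappa|^3=O(1/N).
\]
What is left is
\[
\E_x[(\chi(v_x)-\chi(v))xx^\top]Ag+\chi(v)(\E_x[xx^\top]-\Gamma)Ag .
\]
The function $\chi$ is Lipschitz, and $\E_x(v_x-v)^2=o(1)$ by (D2) and (D3). By (D1) and Cauchy--Schwarz, the first matrix has operator norm $o(1)$. The second term has mean square $o(1)$ by (D3).
\end{proof}

\subsection{A priori bounds}
Let $A(t)\doteq\nabla F(W(t))$. Convexity gives $W\cdot\nabla F(W)\ge0$, so $\nF{W(t)}^2\le CN$ on bounded time intervals. Next,
\[
\int_0^T\nF{\dot W}^2{\rm d}t=\mathcal L(W(T))-\mathcal L(W_0)\le\Phi(W(T))+F(W_0)\le CN .
\]
Since $\nabla^2\mathcal L\preceq CI$, the function $e^{-2Ct}\nF{\dot W}^2$ is nonincreasing. Therefore, for $0<t\le T$,
\begin{equation}\label{apriori}
\nF{W(t)}^2+t\nF{\dot W(t)}^2+t\nF{A(t)}^2+\int_0^T\nF{A}^2\le CN .
\end{equation}
This proves \eqref{md}. The same bounds hold for $\bar W$ and $\nabla\bar F(\bar W)$.

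We recall standard facts about \eqref{moreau} for smooth convex $f$ \cite{Brezis}. The minimizer $Y$ is $1$-Lipschitz in $W$. The function $f_\lambda$ is convex, and its gradient $\nabla f_\lambda(W)=(W-Y)/\lambda=\nabla f(Y)$ is $1/\lambda$-Lipschitz. Also,
\begin{equation}\label{gap}
0\le f(W)-f_\lambda(W)\le\tfrac\lambda2\nF{\nabla f(W)}^2 .
\end{equation}
For $A=\nabla f(W)$ and $A'=\nabla f_\lambda(U)=\nabla f(U-\lambda A')$, monotonicity of $\nabla f$ gives
\begin{equation}\label{mono}
(A-A')\cdot(W-U)\ge-\lambda(A-A')\cdot A'\ge-\tfrac\lambda4\nF{A}^2 .
\end{equation}

Let $\bar W^\lambda$ solve \eqref{eff} with $\bar F_\lambda$ in place of $\bar F$. Formula \eqref{specgrad} holds for $\bar F_\lambda$ too. So both $U=\bar W$ and $U=\bar W^\lambda$ satisfy $\frac{\rm d}{{\rm d}t}\tr(U^\top U)^q\le2qK\tr(U^\top U)^q$ for all integers $q\ge1$, whence $\|U(t)\|\le Ke^{Kt}$. Both are bi-rotation invariant. Given $(\mathsf p,\Gamma)$, both are right invariant and independent of the patterns. Thus Theorem~\ref{prox} and Lemma~\ref{data} apply to them.

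\subsection{The couplings}
By \eqref{mono},
\begin{equation*}
\frac12\frac{\rm d}{{\rm d}t}\nF{W-\bar W^\lambda}^2\le C\nF{W-\bar W^\lambda}^2+\frac\lambda4\nF{A}^2+\mathcal E,
\end{equation*}
where
\[
\mathcal E\doteq\nF{(\nabla\Phi-\nabla\bar\Phi)(\bar W^\lambda)}^2+\nF{(\nabla F_\lambda-\nabla\bar F_\lambda)(\bar W^\lambda)}^2 .
\]
For fixed $\lambda$, Lemma~\ref{data} and Theorem~\ref{prox} give $\int_0^T\mathcal E=o(N)$ in probability. The same differential inequality holds for $\bar W$ in place of $W$, with $A=\nabla\bar F(\bar W)$ and $\mathcal E=0$. Gronwall's inequality and \eqref{apriori} yield $\sup_{t\le T}\nF{W-\bar W}^2\le C\lambda N+o(N)$, with $C$ independent of $\lambda$. Letting $\lambda\to0$ proves \eqref{ma}.

Now let $W_{k+1}=W_k+\eta\nabla\mathcal L(W_k)$ with $\eta\le1$, and let $\tilde W$ be the linear interpolation with $\tilde W(k\eta)=W_k$. From $\nF{\nabla\mathcal L}\le N$ and $\nabla^2\mathcal L\preceq CI$ we get
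\[
\frac{\rm d}{{\rm d}t}\nF{\tilde W-W}^2\le C\nF{\tilde W-W}^2+C\eta N^2 .
\]
So \eqref{ma} holds for $\tilde W$ when $\eta N\to0$.

\subsection{The cross-correlations}
Let $\lambda\le1$; constants may now depend on $t_0$. Put $B(t)\doteq\nabla\Phi(W(t))$ and
\[
U(t)\doteq W(t)+\int_t^{t+\lambda}B,\qquad A'(t)\doteq\nabla F_\lambda(U(t)),\qquad k\doteq A\cdot B-\tfrac12\nF{A}^2 .
\]
We have $W(t+\lambda)=U(t)-\int_t^{t+\lambda}A$ and $\frac{\rm d}{{\rm d}t}F(W)=A\cdot B-\nF A^2$. Using $W(t+\lambda)$ as a trial point in \eqref{moreau} gives
\[
F_\lambda(U(t))\le F(W(t))+\int_t^{t+\lambda}k .
\]
On the other hand, $F_\lambda(U)=F(U-\lambda A')+\frac\lambda2\nF{A'}^2$. Convexity of $F$ at $W(t)$ and \eqref{apriori} give, for $t\ge t_0$,
\[
F_\lambda(U(t))\ge F(W(t))+\lambda k(t)+\tfrac\lambda2\nF{A(t)-A'(t)}^2-C\lambda^2N .
\]
Subtract the two bounds and integrate over $[t_0,T]$. Since $|k|\le CN$, the terms with $k$ cancel up to boundary contributions $O(\lambda^2N)$. Hence
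\[
\int_{t_0}^T\nF{A-\nabla F_\lambda(U)}^2\le C\lambda N .
\]
The same bound holds for the effective flow, with $\bar F$ and $\bar U(t)\doteq\bar W(t)+\int_t^{t+\lambda}\nabla\bar\Phi(\bar W)$. By \eqref{ma} on $[0,T+1]$ and Lemma~\ref{data}, $\sup_{t\le T}\nF{U-\bar U}^2=o(N)$ in probability. The matrix $\bar U(t)$ is bi-rotation invariant with bounded norm, so Theorem~\ref{prox} applies to it. Letting $N\to\infty$ and then $\lambda\to0$ proves \eqref{mb}.

\subsection{The likelihood}
Fix $t>0$. By \eqref{gap} and \eqref{apriori}, replacing $F(W)$ by $F_\lambda(W)$ and $\bar F(\bar W)$ by $\bar F_\lambda(\bar W)$ costs at most $C\lambda N/t$. The function $\Phi-F_\lambda$ has a Lipschitz gradient vanishing at zero. So by \eqref{ma} its values at $W$ and $\bar W$ differ by $o(N)$. Finally, $\Phi-F_\lambda$ and $\bar\Phi-\bar F_\lambda$ agree at zero. Integrating the difference of their gradients along the segment from $0$ to $\bar W$ gives $o(N)$, by Lemma~\ref{data} and Theorem~\ref{prox}. Letting $\lambda\to0$ proves \eqref{mc}.\qed

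\section{Derivations of Theorems~\ref{prox} and~\ref{sym}}
We write $s\doteq(s_1,s_2)\in\{\pm1\}^N$ and
\[
\bG\doteq\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},
\]
and use boldface in the same way for other matrices. For an odd function $\varphi$, the matrix $\varphi(G)$ is obtained by applying $\varphi$ to the singular values. It is the off-diagonal block of $\varphi(\bG)$, so it is Lipschitz in $G$ when $\varphi$ is Lipschitz.

We use the following standard facts \cite{BS}. The singular vectors of $G$ can be taken Haar distributed and independent of its singular values. The ordered singular values converge uniformly, in probability, to the quantile function of the Marchenko--Pastur law for singular values, which is continuous and strictly monotone. The event $\|G\|>2$ has exponentially small probability, and $\|G\|$ has bounded moments.

\subsection{Theorem~\ref{sym} implies Theorem~\ref{prox}}
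First let $W=\varphi(G)$ with $\varphi$ odd and Lipschitz. Let $Y$ and $\bar Y$ be the minimizers in \eqref{moreau} for $F$ and $\bar F$. As a function of $G$, the matrix $Y$ satisfies the assumptions of Theorem~\ref{sym}. Jensen's inequality gives $\E\nF{Y^\circ-W}^2\le\E\nF{Y-W}^2$. As $Y^\circ(G)$ is bi-rotation invariant, $\E F(Y^\circ)=\E\bar F(Y^\circ)$. Hence
\[
\E F_\lambda(W)\ge\E\Big[\bar F(Y^\circ)+\frac{\nF{Y^\circ-W}^2}{2\lambda}\Big]-o(N)\ge\E\bar F_\lambda(W)-o(N).
\]
The matrix $\bar Y$ is also bi-rotation invariant, so strong convexity yields
\[
\E\bar F_\lambda(W)=\E\Big[F(\bar Y)+\frac{\nF{\bar Y-W}^2}{2\lambda}\Big]\ge\E F_\lambda(W)+\frac{\E\nF{\bar Y-Y}^2}{2\lambda}.
\]
Thus $\E\nF{\bar Y-Y}^2=o(N)$, which is the claim for this $W$.

In general, it suffices to consider any sequence of deterministic singular values bounded by $K$. Along a subsequence their quantile functions converge in $L^2$. The Marchenko--Pastur law has no atoms. So for each $\epsilon>0$ there is an odd Lipschitz $\varphi$ with $\E\nF{W-\varphi(G)}^2\le\epsilon N$ for large $N$, when $W$ and $G$ share their singular vectors. Both gradients are $1/\lambda$-Lipschitz, and the claim follows.\qed

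\subsection{Regular samplers}
A \emph{sampler} is a family of probability densities $\varrho(\omega|G)$, smooth in $G$, with respect to a fixed measure. Each configuration $\omega$ determines vectors $u_1,\dots,u_m\in\R^{N_1}$ and $v_1,\dots,v_m\in\R^{N_2}$, among which are spin vectors $s_1$ and $s_2$. Averages under $\varrho$ are written $\langle\cdot\rangle$. We put
\[
X\doteq\sum_{a\le m}u_av_a^\top,\qquad M(G)\doteq\langle s_1s_2^\top\rangle,
\]
and write $\Ent(G)$ for the Shannon entropy of $s$. A sampler is \emph{regular} if $m$ and the entries of all $u_a,v_a$ are bounded uniformly in $N$, and:
\begin{itemize}
\item[(R1)] for signed permutations $S_1,S_2$, replacing $G$ by $S_1GS_2^\top$ changes the law of $(u_a,v_a)_a$ to that of $(S_1u_a,S_2v_a)_a$;
\item[(R2)] $\nabla_G\ln\varrho=X-2\langle X|\mathcal F\rangle+\langle X\rangle$ for a fixed $\sigma$-algebra $\mathcal F$;
\item[(R3)] for each $q$, all partial derivatives of order $q$ of the entries of $M$ are bounded, uniformly in $G$ and $N$.
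\end{itemize}
Let $G_\tau\doteq e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,G'$, where $G'$ is an independent copy of $G$. The next two propositions are proved in Appendices~\ref{apsampler} and~\ref{apchaos}.

\begin{proposition}\label{psampler}
For every odd polynomial $p$ and $\epsilon>0$ there is a regular sampler such that, for large $N$,
\[
\E[\Ent(G)+M(G)\cdot p(G)]\ge\E F(p(G))-\epsilon N .
\]
\end{proposition}

\begin{proposition}\label{pchaos}
Let $Y$ be as in Theorem~\ref{sym} and $\Delta\doteq Y-Y^\circ$. For every regular sampler and every sufficiently small fixed $\tau>0$, we have $\E[M(G_\tau)\cdot\Delta(G)]=o(N)$.
\end{proposition}

\subsection{Derivation of Theorem~\ref{sym}}
The map $Y^\circ$ is $L$-Lipschitz and equivariant under all rotations. Equivariance under sign changes shows that it sends a rectangular diagonal matrix with entries $\sigma_a\ge0$ to a diagonal matrix, with entries $y_a$, say. Exchanging two indices, or reversing the sign of one entry, gives
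\[
|y_a-y_b|\le L|\sigma_a-\sigma_b|,\qquad |y_a|\le L\sigma_a .
\]
Take for $\sigma_a$ the ordered singular values of $G$. Because of the ordering, the same inequalities hold for the means $\E y_a$ and $\E\sigma_a$. So there is an odd $L$-Lipschitz function $\phi_N$ with $\phi_N(\E\sigma_a)=\E y_a$ for all $a$. Each $\sigma_a$ and $y_a$ is a Lipschitz function of $G$. Gaussian concentration gives
\[
\E\|Y^\circ(G)-\phi_N(G)\|=O\big(\sqrt{\ln N/N}\big).
\]
It is enough to argue along a subsequence on which $\phi_N$ converges uniformly on $[-2,2]$. Given $\epsilon>0$, choose an odd polynomial $p$ with $\E\|Y^\circ(G)-p(G)\|\le\epsilon$ for large $N$. Take the sampler of Proposition~\ref{psampler}.

We use the law of $s$ under $\varrho(\cdot|G_\tau)$ in the Gibbs variational principle for $Y(G)$:
\begin{align*}
\E F(Y(G))&\ge\E[\Ent(G_\tau)+M(G_\tau)\cdot Y(G)]\\
&\ge\E F(p(G))-\epsilon N-N\,\E\|Y^\circ(G)-p(G_\tau)\|+\E[M(G_\tau)\cdot\Delta(G)].
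\end{align*}
Here $\E\|p(G)-p(G_\tau)\|\le C_p\sqrt\tau$, which is at most $\epsilon$ for small $\tau$. By Proposition~\ref{pchaos} and \eqref{oplip}, the right side is at least $\E F(Y^\circ(G))-4\epsilon N-o(N)$.\qed

\section{Derivation of Proposition~\ref{psampler}}\label{apsampler}
Write $p(x)=\sum_{a=1}^dp_ax^a$. We will represent the vectors $\bG^as$ by bounded auxiliary spins. This requires that they carry little weight on small sets of sites. Throughout, $S$ ranges over the subsets of $\{1,\dots,N\}$ of size $\lfloor\eta N\rfloor$, where $\eta>0$ is small and fixed.

\subsection{A cavity estimate}
\begin{lemma}\label{cavity}
Let $H$ be a random Hamiltonian. For each $S$, let $Q_S\ge0$ be a random function of the configuration, and let $H_{S,\iota}$ be at most $e^{C\eta N}$ further random Hamiltonians. Suppose that, with probability tending to one, for all $S$, $\iota$ and all configurations,
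\begin{equation}\label{sandwich}
H_{S,\iota}-CQ_S-C\sqrt\eta N\le H\le\max_{\iota'}H_{S,\iota'}+C\sqrt\eta N .
\end{equation}
Suppose also that $\E\langle e^{cQ_S}\rangle_{S,\iota}\le e^{C\eta N}$. Then, with probability tending to one, $\langle\max_SQ_S\rangle_H\le C'\sqrt\eta N$, where $C'$ depends only on $c$ and $C$.
\end{lemma}
\begin{proof}
There are $e^{O(\sqrt\eta N)}$ pairs $(S,\iota)$. By Markov's inequality, with probability tending to one, all the averages $\langle e^{cQ_S}\rangle_{S,\iota}$ are at most $e^{O(\sqrt\eta N)}$. By Jensen's inequality, $\langle Q_S\rangle_{S,\iota}=O(\sqrt\eta N)$. The left inequality in \eqref{sandwich} and Jensen's inequality then give $Z_{S,\iota}/Z\le e^{O(\sqrt\eta N)}$ for the partition functions. The right inequality gives
\[
\Big\langle\sum_Se^{cQ_S}\Big\rangle_H\le e^{C\sqrt\eta N}\sum_{S,\iota}\frac{Z_{S,\iota}}Z\langle e^{cQ_S}\rangle_{S,\iota}\le e^{O(\sqrt\eta N)} .
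\]
One more use of Jensen's inequality completes the proof.
\end{proof}

\subsection{Delocalization in the invariant model}
Let $\delta_B(s,G)^2\doteq\sum_{a=1}^d\dist(\bG^as,[-B,B]^N)^2$.
\begin{lemma}\label{deloc}
For every $\kappa',\epsilon>0$, all sufficiently large $B$, and large $N$,
\begin{equation}\label{deloceq}
\E\ln\sum_s\exp\big(s_1^\top p(G)s_2-\kappa'\delta_B(s,G)^2\big)\ge\E F(p(G))-\epsilon N .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: finitely many singular values.}
Divide the ordered singular values of $G$ into $m$ consecutive bins of size at least $\lfloor n/m\rfloor$. Let $J_b$ be the partial isometry formed by the singular vectors in bin $b$. There are deterministic $g_b\in[0,2]$ such that, for $\tilde G\doteq\sum_bg_bJ_b$, all moments of $\|G-\tilde G\|$ vanish as $N\to\infty$ and then $m\to\infty$. For large $m$, replacing $G$ by $\tilde G$ changes each side of \eqref{deloceq} by at most $\epsilon N/4$, uniformly in $B$.

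Put $w_b\doteq p(g_b)$. By convexity,
\[
\E F(p(\tilde G)-w_bJ_b)\ge\E F(p(\tilde G))-w_b\,\E\langle s_1^\top J_bs_2\rangle_{p(\tilde G)} .
\]
The subtracted terms sum over $b$ to at most $N\max_{[0,2]}|p|$. So for large $m$ there is a bin $b_0$ such that $W\doteq p(\tilde G)-w_{b_0}J_{b_0}$ satisfies $\E F(W)\ge\E F(p(\tilde G))-\epsilon N/4$. Fix such an $m$. The symmetry $J_{b_0}\to-J_{b_0}$ gives $\E\langle s_1^\top J_{b_0}s_2\rangle_W=0$. By Jensen's inequality under $\langle\cdot\rangle_W$, it remains to prove
\begin{equation}\label{goal}
\lim_{B\to\infty}\limsup_{N\to\infty}\frac1N\E\langle\delta_B(s,\tilde G)^2\rangle_W=0 .
\end{equation}
Constants may now depend on $m$ and $p$, but not on $\eta$.

\emph{Step 2: reference models.}
Let $\R^S$ be the coordinate subspace of $S$, and define
\[
\mathcal K\doteq\R^S+\sum_b\big(\mathbf J_b\R^S+\mathbf J_b^2\R^S\big),\qquad \dim\mathcal K\le(2m+1)|S| .
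\]
This space is invariant under every $\mathbf J_b$, and it splits over the two layers. Let $\Pi=\Pi_1\oplus\Pi_2$ be the projection onto $\mathcal K\cap(\R^S)^\perp$, and set $Q_S\doteq|\Pi s|^2$. Let $W^\perp$ be the part of $W$ acting on $\mathcal K^\perp$. Since $|s_S|^2\le\eta N$,
\[
\big|s_1^\top(W-W^\perp-\Pi_1W\Pi_2)s_2\big|\le C\sqrt\eta N .
\]
Choose a singular value decomposition $\Pi_1W\Pi_2=\sum_j\mu_ja_jb_j^\top$, with $0<\mu_j\le\|W\|$, uniformly at random among all such decompositions. For sign vectors $\iota\in\{\pm1\}^{(2m+1)|S|}$, put
\[
W_\iota\doteq W^\perp+\|W\|\sum_j\iota_ja_jb_j^\top .
\]
Then \eqref{sandwich} holds for $H=s_1^\top Ws_2$ and $H_{S,\iota}=s_1^\top W_\iota s_2$.

\emph{Step 3: the exponential moment.}
The matrix $W_\iota$ vanishes on the rows and columns in $S$. Its nonzero singular values are among the $|w_b|$ with $b\ne b_0$. For small $\eta$, each of them has multiplicity at least $n/(2m)$. Because bin $b_0$ was removed, its left and right kernels inside $(\R^S)^\perp$ also have dimension at least $n/(2m)$.

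The law of $(W_\iota,\Pi)$ is invariant under the rotations of the two layers that fix $\R^S$ pointwise. So, given $W_\iota$, the law of $\Pi$ is invariant under the subgroup that also fixes $W_\iota$. In computing $\E\langle e^{cQ_S}\rangle_{S,\iota}$ we may therefore replace $\Pi s$ by $\Pi Us$, with $U$ an independent Haar element of this subgroup.

For fixed $s$, the vector $Us-s_S$ is a sum of at most $2m+2$ vectors. Each is uniform on a sphere of radius at most $\sqrt N$ in a subspace of dimension $k\ge n/(2m)$. For such a vector $x$, and a standard Gaussian $g$ in the same subspace, Jensen's inequality over $|g|^2$ gives
\[
\E e^{c|\Pi x|^2}\le\E e^{c(N/k)|\Pi g|^2}\le e^{C\eta N}
\]
for small $c$. H\"older's inequality, with a smaller $c$, yields $\E\langle e^{cQ_S}\rangle_{S,\iota}\le e^{C\eta N}$. By Lemma~\ref{cavity} and $Q_S\le N$, we have $\E\langle\max_SQ_S\rangle_W\le C\sqrt\eta N$ for large $N$.

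\emph{Step 4: conclusion.}
The vector $\tilde{\bG}^as$ has norm at most $2^d\sqrt N$. For $B\ge2^{d+1}/\sqrt\eta$, its entries outside $[-B,B]$ lie in some set $S$. Since $\mathcal K$ contains $\R^S$ and is invariant under $\tilde\bG$,
\[
|(\tilde\bG^as)_S|^2\le4^d(Q_S+\eta N).
\]
Letting $\eta\to0$ proves \eqref{goal}.
\end{proof}

\subsection{The auxiliary spins}
We choose, in this order, a large $\kappa\ge4$, a large $B$, a small $\eta$, and a large integer $\Lambda$. Let
\[
\ell(r)\doteq\Lambda\ln\cosh\big(r\sqrt{2\kappa/\Lambda}\big).
\]
Then $0\le\ell(r)\le\kappa r^2$ and $|\ell'(r)|\le2\kappa|r|$, and $\ell(r)$ increases to $\kappa r^2$ as $\Lambda\to\infty$. Also $e^{\ell(r)}=\int e^{yr}\nu({\rm d}y)$, where $\nu$ is the law of $\sqrt{2\kappa/\Lambda}$ times a sum of $\Lambda$ independent signs.

Set $z_0\doteq s$, and let $z_1,\dots,z_d\in[-2B,2B]^N$ carry Lebesgue measure. Draw $(s,z)$ from the Gibbs measure of
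\begin{equation}
H(s,z)\doteq\frac12\sum_{a=1}^dp_a\,s\cdot z_a-\sum_{a,i}\ell(r_{ai}),\qquad r_a\doteq\bG z_{a-1}-z_a ,
\end{equation}
and call its partition function $Z_{\rm aux}$. Given $(s,z)$, draw independent $y_{ai}$ with laws $e^{yr_{ai}-\ell(r_{ai})}\nu({\rm d}y)$. This defines a sampler with $\omega=(s,z,y)$ and
\[
X=\nabla_G\sum_ay_a\cdot r_a=\sum_{a=1}^d\big(y_a^{(1)}z_{a-1}^{(2)\top}+z_{a-1}^{(1)}y_a^{(2)\top}\big),
\]
where superscripts denote layers. Property (R1) is clear. Since $\nabla_G\sum\ell(r_{ai})=\langle X|s,z\rangle$ and $\nabla_G\ln Z_{\rm aux}=-\langle X\rangle$, property (R2) holds. Each $G_{ij}$ occurs in only $2d$ terms of $H$, and all derivatives of $\ell$ of positive order are bounded. This gives (R3).

In the following bounds we assume $\|G\|\le2$. The constant $C_p$ depends only on $p$.

\subsection{Lower bound on the auxiliary partition function}
Let $H_\infty\le H$ be the Hamiltonian with $\ell(r)$ replaced by $\kappa r^2$. Let $\bar z_a$ be the point of $[-B,B]^N$ nearest to $\bG^as$. Then
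\[
H_\infty(s,\bar z)\ge s_1^\top p(G)s_2-C_p\sqrt N\,\delta_B-9\kappa\delta_B^2\ge s_1^\top p(G)s_2-\epsilon N-\kappa'\delta_B^2,
\]
with $\kappa'\doteq9\kappa+C_p^2/\epsilon$. Restrict the integral over $z$ to $z=\bar z+\zeta$ with $\zeta\in[-B,B]^{Nd}$ and $\zeta_0=0$. This domain is symmetric, so dropping the term linear in $\zeta$ can only decrease the integral. Thus
\[
\int e^{H(s,z)}{\rm d}z\ge e^{H_\infty(s,\bar z)}\,(\pi/\kappa)^{Nd/2}\;\mathbb P\big(\zeta\in[-B,B]^{Nd}\big),
\]
where $\zeta$ is Gaussian with density proportional to $\exp(-\kappa\sum_a|\bG\zeta_{a-1}-\zeta_a|^2)$. We used that this triangular change of variables has unit Jacobian.

The coordinates of $\zeta$ have variance at most $4^d/\kappa$. By \v{S}id\'ak's inequality \cite{Sidak}, the probability of a symmetric box under a centered Gaussian law is at least the product of the coordinate probabilities. So the probability above is at least $e^{-\epsilon N}$ for large $B$, and
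\begin{equation}\label{lower}
\ln Z_{\rm aux}-\frac{Nd}2\ln\frac\pi\kappa\ge\ln\sum_s\exp\big(s_1^\top p(G)s_2-\kappa'\delta_B^2\big)-2\epsilon N .
\end{equation}

\subsection{Upper bound on the auxiliary partition function}
Let $|r|^2\doteq\sum_a|r_a|^2$, and now put $Q_S\doteq\sum_a\sum_{i\in S}r_{ai}^2$. Define $H_S$ from $H$ by deleting the terms $\ell(r_{ai})$ with $i\in S$, and setting the rows and columns of $\bG$ in $S$ to zero. Outside $S$, this changes each $r_a$ by a vector of norm at most $4B\sqrt{\eta N}$. The bounds on $\ell$ and $\ell'$ therefore give \eqref{sandwich}, with constants independent of $\Lambda$ and $\eta$.

For fixed $z$, the vector $(\bG z_{a-1})_S$ is a centered Gaussian with covariance of norm $O(B^2)$, and it is independent of $H_S$. Hence $\E\langle e^{cQ_S}\rangle_S\le e^{C\eta N}$. By Lemma~\ref{cavity}, with probability tending to one,
\begin{equation}\label{resid}
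\langle\max_SQ_S\rangle\le C\sqrt\eta N,\qquad C=C(p,\kappa,B).
\end{equation}
We always have $|r|^2\le CB^2dN$. So there is an $R=R(B,d,\eta)$ such that the sites with $\max_a|r_{ai}|>R$ lie in some $S$. For large $\Lambda$ we have $\ell(r)\ge\kappa r^2/2$ on $[-R,R]$, and then
\begin{equation}\label{u1}
\sum_{a,i}\ell(r_{ai})\ge\frac\kappa2\big(|r|^2-\max_SQ_S\big).
\end{equation}
Since $z_a-\bG^as=-\sum_{b\le a}\bG^{a-b}r_b$,
\begin{equation}\label{u2}
\frac12\sum_ap_a\,s\cdot z_a\le s_1^\top p(G)s_2+C_p\sqrt N\,|r| .
\end{equation}

Let $h(z|s)$ be the conditional differential entropy, and put $\theta\doteq\kappa^{-1/2}\le1/2$. For fixed $s$, the map $z\mapsto r$ has unit Jacobian. The Gibbs inequality gives, for large $\Lambda$,
\begin{equation}\label{u3}
h(z|s)-(1-\theta)\Big\langle\sum_{a,i}\ell(r_{ai})\Big\rangle\le Nd\ln\int_\R e^{-(1-\theta)\ell}\le\frac{Nd}2\ln\frac\pi\kappa+Nd\,\theta .
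\end{equation}
Insert \eqref{u2} and \eqref{u3} into $\ln Z_{\rm aux}=\Ent(G)+h(z|s)+\langle H\rangle$. Bound the remaining term $-\theta\sum\ell$ by \eqref{u1}, and maximize over $|r|$. The result is
\[
\ln Z_{\rm aux}-\frac{Nd}2\ln\frac\pi\kappa\le\Ent(G)+M(G)\cdot p(G)+\frac{(d+C_p^2)N}{\sqrt\kappa}+\sqrt\kappa\,\langle\max_SQ_S\rangle .
\]
The third term on the right is at most $\epsilon N$ by the choice of $\kappa$. The fourth is at most $\epsilon N$ by \eqref{resid} and the choice of $\eta$.

Combining this with \eqref{lower}, with probability tending to one,
\[
\Ent(G)+M(G)\cdot p(G)\ge\ln\sum_s\exp\big(s_1^\top p(G)s_2-\kappa'\delta_B^2\big)-4\epsilon N .
\]
Both sides are bounded in absolute value by $N$ times a polynomial in $\|G\|$, so the exceptional event contributes $o(N)$ to their expectations. Lemma~\ref{deloc} now proves the proposition, with $6\epsilon$ in place of $\epsilon$.\qed

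\section{Derivation of Proposition~\ref{pchaos}}\label{apchaos}
Let $P_\tau f(G)\doteq\E[f(G_\tau)|G]$ be the Ornstein--Uhlenbeck semigroup. It multiplies the component $f^{[q]}$ of $f$ in the Hermite polynomials of degree $q$ by $e^{-q\tau}$. We write $\E_\tau$ for expectation over $(G,G_\tau)$ and over conditionally independent $\omega\sim\varrho(\cdot|G)$ and $\omega'\sim\varrho(\cdot|G_\tau)$.

The map $\Delta$ is odd and $2L$-Lipschitz. For unit vectors $x,x'$, the variable $x^\top\Delta(G)x'$ is thus centered and sub-Gaussian on the scale $N^{-1/2}$. A net argument gives
\begin{equation}\label{delta}
\E\|\Delta\|^2\le C,\qquad\E\nF\Delta^2\le CN .
\end{equation}

\subsection{Chaos}
This subsection follows \cite{Chatterjee}. Put
\[
\mathcal Q\doteq\frac1N\sum_{a,b}\big[(u_a\cdot u_b')^2+(v_a\cdot v_b')^2\big],\qquad\phi(\tau,\theta)\doteq\E_\tau e^{\theta\mathcal Q}\quad(\theta\ge0).
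\]
Then $|X\cdot X'|\le N\mathcal Q/2$. Gaussian integration by parts gives
\[
-\partial_\tau\phi=\frac{e^{-\tau}}N\,\E_\tau\big[e^{\theta\mathcal Q}\;\nabla\ln\varrho(\omega|G)\cdot\nabla\ln\varrho(\omega'|G_\tau)\big].
\]
By (R2), $\nabla\ln\varrho(\omega|G)$ is a combination, with coefficients $1,-2,1$, of conditional expectations of $X(\tilde\omega)$. Here $\tilde\omega$ is $\omega$ itself, a resample given $\mathcal F$, or an independent sample. In each case $\tilde\omega$ has law $\varrho(\cdot|G)$.

So each term on the right is bounded by means of $\E[e^{\theta\mathcal Q}\tilde{\mathcal Q}]$, where $\tilde{\mathcal Q}$ has the law of $\mathcal Q$. By the rearrangement inequality, this is at most $\E[e^{\theta\mathcal Q}\mathcal Q]$. The absolute values of the coefficients sum to $16$, and hence
\[
-\partial_\tau\phi\le8e^{-\tau}\partial_\theta\phi .
\]
Thus $\phi(\tau,\theta_0-8e^{-\tau})$ is nondecreasing in $\tau$ wherever its second argument is nonnegative.

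At $\tau=\infty$ the two configurations are independent, and by (R1) their laws are invariant under sign changes of the sites. The Hoeffding and H\"older inequalities give $\phi(\infty,\theta_0)\le C$ for a small constant $\theta_0>0$. Choose $\tau_*$ with $8e^{-\tau_*}=\theta_0/2$. Then $\E_{\tau_*}e^{\theta_0\mathcal Q/2}\le C$. In particular, for $k=1,2$ and all integers $q\ge1$,
\begin{equation}\label{far}
\E\nF{P_{\tau_*/2}M}^2=\E_{\tau_*}[(s_1\cdot s_1')(s_2\cdot s_2')]\le CN,\qquad\E_{\tau_*}\Big(\frac{s_k\cdot s_k'}N\Big)^{2q}\le\Big(\frac{Cq}N\Big)^q .
\end{equation}
As a function of $\tau$, the last expectation equals $\sum_je^{-j\tau}\E|f^{[j]}|^2$ with $f=\langle(s_k/\sqrt N)^{\otimes2q}\rangle$. It is therefore log-convex, and it is at most $1$ at $\tau=0$. Fix $0<\tau\le\tau_*/2$ and put $\gamma\doteq\tau/\tau_*$. We obtain
\begin{equation}\label{near}
\E_{2\tau}(s_k\cdot s_k'/N)^{2q}\le(Cq/N)^{2q\gamma}.
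\end{equation}

\subsection{The singular values of the smoothed correlations}
Let $\mathsf s_q$ be the sum of the $q$ largest singular values of $P_\tau M$. We claim that
\begin{equation}\label{kyfan}
(\E\mathsf s_q^2)^{1/2}\le CN(q/N)^\gamma .
\end{equation}
Condition on $G$. Let $s,s'$ be independent, each obtained by drawing its own $G_\tau$ and then running the sampler. Write $\E'$ for this conditional expectation, so that $P_\tau M=\E'[s_1s_2^\top]$. Then $\mathsf s_q\le\max_k\E'|\Pi_ks_k|^2$, where $\Pi_1$ and $\Pi_2$ project onto the top $q$ left and right singular vectors.

We use the tensor argument of the Welch bound \cite{Welch}. For $x=\Pi_ks_k$, the matrix $\mathcal A\doteq\E'[x^{\otimes q}(x^{\otimes q})^\top]$ has rank at most $\binom{2q-1}q\le4^q$. Since projections decrease the norm of $\E's_k^{\otimes2q}$,
\[
(\E'|x|^2)^q\le\tr\mathcal A\le2^q\nF{\mathcal A}\le2^q\big(\E'(s_k\cdot s_k')^{2q}\big)^{1/2}.
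\]
Unconditionally, $(s,s')$ has the law described by $\E_{2\tau}$. Jensen's inequality and \eqref{near} now give \eqref{kyfan}.

\subsection{Analytic continuation}
For complex $z$ with ${\rm Re}\,z\ge0$, define
\[
h_N(z)\doteq\frac1N\E[P_\tau M\cdot P_z\Delta]=\frac1N\sum_qe^{-q(\tau+z)}\,\E[M^{[q]}\cdot\Delta^{[q]}].
\]
We show that these functions are bounded uniformly in $N$ on a fixed sector around the positive real axis. The argument is an elementary form of Stein's interpolation for semigroups \cite{Stein}.

Split $P_\tau M=\sum_{j\ge0}M_j$, where $M_j$ collects the terms of the singular value decomposition with index in $(2^{-j-1}N,2^{-j}N]$. By \eqref{kyfan}, the nuclear norm of $M_j$ has root mean square at most $CN2^{-j\gamma}$. The nuclear norm of $P_\tau M$ is at most $N$, so $\|M_j\|\le2^{j+1}$ and $\nF{M_j}^2\le2^{j+1}N$.

Put $h_{N,j}(z)\doteq\E[M_j\cdot P_z\Delta]/N$. By \eqref{delta},
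\[
|h_{N,j}(z)|\le C2^{j/2}\quad({\rm Re}\,z\ge0),\qquad|h_{N,j}(z)|\le C2^{-j\gamma}\quad(z\ge0).
\]
The first bound uses that $P_z$ is an $L^2$ contraction. The second pairs the nuclear norm with the operator norm and uses Jensen's inequality. The three-lines theorem in the variable $\ln z$ gives
\[
|h_{N,j}(z)|\le C2^{-j\gamma(1-\vartheta)+j\vartheta/2},\qquad\vartheta\doteq2|\arg z|/\pi .
\]
For small $\vartheta$ this is summable in $j$, which proves the uniform bound.

We show next that $h_N(z)\to0$ for every real $z\ge\tau_*$. By Vitali's theorem, $h_N\to0$ then holds on the whole sector. At $z=\tau$ this says $\E[M(G_{2\tau})\cdot\Delta(G)]=o(N)$, which is the proposition.

\subsection{The terms of fixed degree}
Let $z\ge\tau_*$. By \eqref{delta} and \eqref{far}, the terms of $h_N(z)$ with $q>q_0$ contribute at most $Ce^{-q_0\tau_*/2}$. So it suffices to show that $\E[M^{[q]}\cdot\Delta^{[q]}]=o(N)$ for each fixed $q$.

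This quantity equals $\mathcal T\cdot\mathcal T_\Delta/q!$, where $\mathcal T$ and $\mathcal T_\Delta$ are the tensors of Hermite coefficients of degree $q$. In particular, $\mathcal T=N^{-q/2}\E\nabla^qM$. Both tensors have $q+1$ row indices and $q+1$ column indices. By \eqref{delta}, $|\mathcal T_\Delta|^2\le q!\,CN$. The rotation average of $\Delta$ vanishes, so $\mathcal T_\Delta$ is orthogonal to every tensor invariant under $O(N_1)\times O(N_2)$.

By (R3), the entries of $\mathcal T$ are $O(N^{-q/2})$. By (R1), an entry depends only on the pattern of equalities among its row indices and among its column indices. It vanishes unless every index value occurs an even number of times.

For each pattern that is a pairing, multiply the corresponding product of Kronecker deltas by the value of $\mathcal T$ on that pattern. Let $\mathcal T'$ be the sum of these tensors. It is rotation invariant, and it differs from $\mathcal T$ only on entries with at most $q$ distinct indices. There are $O(N^q)$ such entries, and each is $O(N^{-q/2})$. Hence $|\mathcal T-\mathcal T'|=O(1)$, and
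\[
\mathcal T\cdot\mathcal T_\Delta=(\mathcal T-\mathcal T')\cdot\mathcal T_\Delta=O(\sqrt N).
\]
This completes the proof.\qed

\section{Derivation of Proposition~\ref{ptap}}\label{aptap}
We use the following result of Eldan, Koehler and Zeitouni \cite{EKZ}. An Ising measure proportional to $\exp(\frac12s^\top Js)$, with $0\preceq J\prec I$, satisfies
\[
(1-\|J\|)\Var(f)\le\sum_i\langle\Var(f|s_{\setminus i})\rangle .
\]
Applied to $J=\mathbf W+wI$, it gives $\|\langle ss^\top\rangle\|\le C$, and then $\Var(s^\top As)\le C\nF A^2$ for all $A$.

Let $W=O\Sigma V^\top$ with $O,V$ Haar, and put $x\doteq O^\top s_1$, $y\doteq V^\top s_2$ and $H\doteq x^\top\Sigma y$. Then $\xi_a=\E\langle x_ay_a\rangle$, and $H$ has Gibbs variance $O(N)$. The derivative of $\langle H\rangle$ with respect to $W$ in a direction $A$ is
\[
\langle s_1^\top As_2\rangle+{\rm Cov}(s_1^\top As_2,H)=O(\sqrt N\,\nF A).
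\]
The function $\langle H\rangle$ is invariant under sign changes of rows and columns of $W$, so we may take $O$ and $V$ of determinant one. Concentration of Haar measure \cite{Meckes} shows that $\langle H\rangle$ has variance $O(1)$. Define $e\doteq\E\langle H\rangle/N_1\ge0$, and $\psi_1,\psi_2$ by \eqref{tap}.

Fix $a\le n$ and let $\mathcal D_b\doteq x_b\partial_{x_a}-x_a\partial_{x_b}$. Invariance of Haar measure gives
\[
\E\big[\langle\mathcal D_bf\rangle+\langle f\,\mathcal D_bH\rangle-\langle f\rangle\langle\mathcal D_bH\rangle\big]=0 .
\]
Take $f=x_bx_a$ and sum over $b$. The products of averages sum to $O(1)$, because $\|\langle ss^\top\rangle\|\le C$. We get
\[
N_1-N_1\E\langle x_a^2\rangle+N_1\sigma_a\xi_a-\E\langle x_a^2H\rangle=O(1).
\]
The same identity for rotations of $y$, with $f=y_bx_a$, reads
\[
-(N_2-1)\xi_a+N_2\sigma_a\E\langle x_a^2\rangle-\E\langle x_ay_aH\rangle=O(1).
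\]
The variance bounds allow us to replace $H$ by $N_1e$, with error $O(\sqrt N)$. Therefore
\[
\psi_1\E\langle x_a^2\rangle=1+\sigma_a\xi_a+O(N^{-1/2}),\qquad\psi_2\xi_a=\sigma_a\E\langle x_a^2\rangle+O(N^{-1/2}),
\]
and so
\[
\xi_a=\frac{\sigma_a}{\psi_1\psi_2-\sigma_a^2}+O(N^{-1/2}).
\]
Since $e=N_1^{-1}\sum_a\sigma_a\xi_a$, it solves \eqref{efix} up to $O(N^{-1/2})$. The right side of \eqref{efix} is nonincreasing in $e$, so $e$ is within $O(N^{-1/2})$ of the exact solution. Summing the squared errors over $a$ proves the proposition.\qed

\end{document}
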